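\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\prob{{\rm P}}
\def\E{{\rm E}}
\def\eit{\epsilon^*}
\def\cE{{\cal E}}
\def\qed{\hfill$\Box$}

\begin{document}

\title{How Small Can the Finite-Length Shift of Low-Density Parity-Check Codes Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under iterative decoding on the binary erasure channel, the erasure probability $\eit(n)$ at which a low-density parity-check ensemble of length $n$ fails with probability $1/2$ typically lies below the asymptotic threshold $\eit$ by $\beta n^{-2/3}$. We determine how small the choice of degree distributions can make the shift parameter $\beta$. Fix the design rate, and consider the standard ensembles whose threshold is set by an interior critical point and is within a fraction $\delta$ of the Shannon limit. We prove that, as $\delta\to0$,
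\[
\inf_{\rm ensembles}\ \liminf_{n\to\infty}\ n^{2/3}\big(\eit-\eit(n)\big)
=\Theta\Big(\frac{\delta^{-1/3}}{\ln(1/\delta)}\Big).
\]
The order is attained with minimum variable degree three. For each $j\ge2$, the same construction gives ensembles with a single, degenerate, critical point and a shift of order $n^{-2j/(4j-1)}$. The refined scaling conjecture is therefore false unless a non-degeneracy hypothesis is added.
\end{abstract}

\section{Introduction}

The design of a low-density parity-check (LDPC) code usually begins by optimizing the threshold $\eit$ of an ensemble. At a finite blocklength part of this threshold is lost. For the binary erasure channel (BEC), Amraoui, Montanari, Richardson and Urbanke \cite{AMRU} described the loss by the law
\begin{equation}
\eit(n)=\eit-\beta n^{-2/3}+\cdots, \label{eq:law}
\end{equation}
where $\eit(n)$ is the erasure probability at which the block error probability is $1/2$. Both $\eit$ and $\beta$ depend on the degree distributions. It is well known that $\eit$ can be pushed to the Shannon limit. This paper asks how far the second term can be improved at the same time.
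\vspace{0.2cm}

{\bf The shift must diverge.} For the eight regular ensembles tabulated in \cite{AMRU}, $\beta$ lies between $0.5$ and $0.62$. On the basis of such examples, it was suggested in \cite[Section 1.2]{AMRU09} that the scaling parameters vary little with the degree distributions. We show that this cannot persist near capacity. At a fixed rate, if the threshold is set by an interior critical point and its relative gap to the Shannon limit is at most a small number $\delta$, then the shift parameter is at least a constant times $\delta^{-1/3}/\ln(1/\delta)$. The bound does not depend on the degrees, on the number of critical points, or on their position.
\vspace{0.2cm}

{\bf The bound is attained, logarithm included.} A simple scaling argument suggests the order $\delta^{-1/3}$. One can gain a logarithm by placing a narrow notch, made from a Chebyshev polynomial, in the decoding trajectory. We do this at every rate with ensembles of minimum variable degree three.
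\vspace{0.2cm}

{\bf The exponent can be worse than $2/3$.} The same construction produces a single critical point with any even order of contact $2j$. The shift is then of order $n^{-2j/(4j-1)}$. The heuristic derivation in \cite{AMRU} assumes $j=1$, but Conjecture~1 of that paper does not. Our examples show that the assumption is needed.
\vspace{0.2cm}

In all these statements the ensemble is fixed while $n\to\infty$. We claim no uniformity for degree distributions that vary with $n$, and we do not try to keep the degrees of our examples small.

The closest earlier work is that of Dembo and Montanari \cite{DM}. They proved the first two terms of (\ref{eq:law}) for regular variable degrees and Poisson check degrees, and indicated that their method extends to other ensembles. A formula for $\beta$ for irregular ensembles is stated as Conjecture~2 in \cite{AMU}, where it is used for finite-length optimization. We need a version of these results that covers degenerate and multiple critical points, so we prove one (Lemma~\ref{lem:shift}). Its proof follows the plan of \cite{AMRU09,DM}, and we claim no novelty for its non-degenerate case. The underlying problem of Brownian motion with parabolic drift was studied in \cite{DS,Gro}.

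Other costs of approaching capacity have been bounded from below, among them the degrees \cite{Sho,KU} and the number of iterations \cite{SW}. Like those works we use the area identity of \cite{Sho,AKB}. Our construction perturbs a truncated pair of exactly matched power series. Such pairs go back to \cite{Sho}, and versions without degree-two variable nodes appear in \cite{KU}. We know of no earlier bound on the shift in terms of the gap to capacity.

\section{Heuristic arguments}

We first fix the notation. A standard ensemble LDPC$(n,\lambda,\rho)$ is specified by polynomials $\lambda(y)=\sum_{i\ge2}\lambda_iy^{i-1}$ and $\rho(s)=\sum_{k\ge2}\rho_ks^{k-1}$ with non-negative coefficients summing to one. The mean variable and check degrees are $a=1/\int_0^1\lambda$ and $b=1/\int_0^1\rho$. The design rate is $R=1-a/b$, and we assume $R>0$. The node fractions are $\Lambda_i=a\lambda_i/i$ and $P_k=b\rho_k/k$, and we write $\Lambda(y)=\sum_i\Lambda_iy^i$.

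The graph has $n$ variable nodes. There are $n\Lambda_i+O(1)$ variable nodes of degree $i$ and $n(1-R)P_k+O(1)$ check nodes of degree $k$. The rounding is arbitrary, provided that it balances the two socket counts, keeps all degrees bounded and at least two, and does not lower the minimum variable degree $l_{\rm min}$. Sockets are matched uniformly at random, and multiple edges count with multiplicity. The decoder is the peeling decoder of \cite{LMSS}.

Put
\[
g(x)=1-\rho(1-x),\qquad \eit=\inf_{0<x\le1}\frac{x}{\lambda(g(x))},\qquad K(x)=x-\eit\lambda(g(x)).
\]
Thus $\eit$ is the threshold and $K\ge0$ on $[0,1]$. The {\em relative gap} to the Shannon limit is $\Delta=1-\eit/(1-R)$. Since $\int_0^1xg'(x)\,dx=\int_0^1\rho$, we have the area identity
\begin{equation}
b\int_0^1K(x)g'(x)\,dx=\Delta. \label{eq:area}
\end{equation}
It gives $\eit\le1-R$, hence $K(1)>0$ and $0<\Delta<1$.

A {\em critical point} is a zero $x^*\in(0,1)$ of $K$. Its {\em order} is its multiplicity, an even number $2j$. We consider only ensembles that have a critical point, so we exclude those whose threshold is set by the stability condition alone. If $l_{\rm min}\ge3$ there is always a critical point, because $x/\lambda(g(x))\to\infty$ as $x\to0$.

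From now on $x^*$ is the largest critical point, $y^*=g(x^*)$ and $\nu^*=\eit\Lambda(y^*)$. For $\gamma\in[0,1)$, let $\prob_{{\rm B},\gamma}(n,\epsilon)$ be the probability, over the graph and the channel BEC$(\epsilon)$, that more than $\gamma\nu^*n$ bits remain erased. The case $\gamma=0$ is the ordinary block error probability. This is a polynomial in $\epsilon$ that increases from $0$ to $1$. We define $\eit(n)$ by $\prob_{{\rm B},\gamma}(n,\eit(n))=1/2$. All our results hold for every fixed $\gamma\in[0,1)$, unless we say otherwise.

The rest of this section is informal and is not used in the proofs. At a distance of $u$ decoding steps from a critical point of order two, the mean number of degree-one checks is about $Fu^2/(2n)$. The noise accumulated over these steps is of size $\sqrt{Gu}$. As explained in \cite{AMRU}, the two balance at a depth $(G^2n/F)^{1/3}$, and this depth produces the shift. A small shift therefore needs a large curvature $F$, so that the decoder passes the bottleneck quickly.

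By (\ref{eq:area}), however, the area under the whole trajectory is of order $\Delta$. If the trajectory varies only on scales of order one, then $F=O(\Delta)$ and $\beta$ is at least of order $\Delta^{-1/3}$. One can try to spend the entire area close to the critical point, on a feature of width $1/N$ and height $N\Delta$. Its curvature is $N^3\Delta$. Such a feature grows exponentially in $N$ in the complex plane, while degree distributions stay bounded there because their coefficients are non-negative. This limits $N$ to the order of $\ln(1/\Delta)$ and suggests
\[
\beta\approx\Delta^{-1/3}/\ln(1/\Delta).
\]

The argument leaves two possibilities open. The noise $G$ could be very small. Or large degrees could shrink the complex neighborhood on which $K$ is bounded. We shall prove that either effect requires a shortage of degree-two checks at the critical point, and that this shortage cancels the gain.

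\section{Results}

\begin{theorem}\rm [Lower Bound on the Shift]\label{thm:lower}
For every $R_0>0$ there is a constant $c>0$ with the following property. Every standard ensemble of design rate $R\ge R_0$ that has at least one critical point satisfies
\[
\liminf_{n\to\infty}\ n^{2/3}\big(\eit-\eit(n)\big)\ \ge\ c\,(1-\Delta)\,\frac{(1-R)^{1/3}}{\Delta^{1/3}\ln(e/\Delta)}.
\]
\end{theorem}

\begin{theorem}\rm [Ensembles with the Smallest Order of Shift]\label{thm:upper}
There is an absolute constant $C$ with the following property. For every $R\in(0,1)$ and all $\delta$ small enough in terms of $R$, there is a standard ensemble of design rate $R$ with $l_{\rm min}=3$, with $\Delta\le\delta$, and with a single critical point, of order two, such that
\[
\lim_{n\to\infty}\ n^{2/3}\big(\eit-\eit(n)\big)\ \le\ C\,\frac{(1-R)^{1/3}}{\delta^{1/3}\ln(1/\delta)}.
\]
\end{theorem}

The function $\Delta^{1/3}\ln(e/\Delta)$ is increasing for $\Delta\le e^{-2}$. The two theorems therefore give the formula in the abstract. It holds whether or not degree-two variable nodes are allowed.

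\begin{theorem}\rm [Other Shift Exponents]\label{thm:exp}
For every $R\in(0,1)$ and every integer $j\ge2$, there is a standard ensemble of design rate $R$ with $l_{\rm min}=3$ and a single critical point, of order $2j$, such that $n^{2j/(4j-1)}(\eit-\eit(n))$ has a positive finite limit. Moreover, for every real $\beta$ there is $c>0$ such that, for large $n$,
\[
\prob_{{\rm B},\gamma}\big(n,\eit-\beta n^{-2/3}\big)\ge\tfrac12+c\,n^{-1/(8j-2)}.
\]
\end{theorem}

These ensembles meet the hypotheses of Conjecture~1 of \cite{AMRU}. That conjecture predicts $\frac12+O(n^{-1/3})$ for the last probability, for a suitable $\beta$.

The link between the decoder and the degree distributions is the following lemma. Write $x=x^*$, $y=y^*$ and $g'=g'(x^*)$, let $2j$ be the order of $x^*$, and define
\begin{equation}
G=\frac{\lambda(y)\lambda''(y)}{\lambda'(y)^2},\qquad
F=\frac{2K^{(2j)}(x)}{(2j)!\,(axg')^{2j-1}},\qquad
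\chi=\frac{ax^2g'}{\eit}. \label{eq:GF}
\end{equation}
All three are positive. Indeed $G=0$ would force $\lambda$ to be linear, and then $K$ would be convex and would vanish on $[0,x^*]$. For a two-sided standard Brownian motion $W$, let $\Omega_j=\E\max_t\,[W(t)-t^{2j}/2]\in(0,\infty)$. Put
\[
\theta_j=\frac{2j}{4j-1},\qquad \beta_j=\frac{\Omega_j}{\chi}\Big(\frac{G^{2j}}{F}\Big)^{1/(4j-1)}.
\]

\begin{lemma}\rm [Shift Produced by a Critical Point]\label{lem:shift}
If the largest critical point has order $2j$, then
\[
\liminf_{n\to\infty}\ n^{\theta_j}\big(\eit-\eit(n)\big)\ge\beta_j.
\]
If it is the only critical point, and $l_{\rm min}\ge3$ or $\gamma>0$, then the limit exists and equals $\beta_j$.
\end{lemma}

For $j=1$ the constant $\Omega_1$ is the constant $\Omega$ of \cite{AMRU,DM}, and
\begin{equation}
\beta_1^3=\Omega_1^3\,\frac{(\eit)^3\,G^2}{a^2x^5g'^2K''(x)}. \label{eq:beta}
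\end{equation}
This is equivalent to the formula conjectured in \cite{AMU}. For the $(3,6)$-regular ensemble it gives $\beta_1/\Omega_1\approx0.6169$, in agreement with the table in \cite{AMRU}.

Our bounds also show what can be gained by optimizing the two-term formula (\ref{eq:law}). The next statement concerns that formula, not the exact finite-length threshold.

\begin{corollary}\rm [Optimum of the Two-Term Formula]
Fix $R\in(0,1)$. Over the standard ensembles of design rate $R$ with a single critical point, of order two,
\[
\sup\,\big(\eit-\beta_1n^{-2/3}\big)=1-R-\Theta\big(n^{-1/2}(\ln n)^{-3/4}\big).
\]
\end{corollary}

{\em Proof.} Put $\delta=n^{-1/2}(\ln n)^{-3/4}$. If $\Delta\ge\delta$, then $\eit\le1-R-(1-R)\delta$. If $\Delta<\delta$, then Theorem~\ref{thm:lower} and Lemma~\ref{lem:shift}, with $\gamma>0$, show that $\beta_1n^{-2/3}$ is at least a constant times $\delta$. Theorem~\ref{thm:upper} makes both losses $O(\delta)$. \qed
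\vspace{0.2cm}

We prove Theorem~\ref{thm:lower} in Section~\ref{sec:lower}, and Theorems~\ref{thm:upper} and~\ref{thm:exp} in Section~\ref{sec:upper}. Section~\ref{sec:shift} proves Lemma~\ref{lem:shift} and does not depend on the other two.

\section{Proof of the lower bound}\label{sec:lower}

If $j\ge2$, then $\theta_j<2/3$, and the left side in Theorem~\ref{thm:lower} is infinite by Lemma~\ref{lem:shift}. So assume $j=1$. We must bound $\beta_1$ from below. In this section $c$ and $C$ denote positive constants that depend only on $R_0$. We write $x=x^*$, $y=y^*$ and $\bar x=1-x$. Since $x\le\eit\le1-R$, we have $\bar x\ge R_0$.

Let $D$ be a binomial random variable with parameters $(k,x)$, where $k$ is drawn with probabilities $P_k$. Define
\[
\mu_2=2\,\prob\{D=2\}=bx^2g'(x),\qquad \mu_3=\E[D;D\ge3].
\]
Then $0<\mu_2\le2$ and $\mu_2+\mu_3=bxg(x)$. Put
\begin{equation}
p=\frac{xg'(x)}{g(x)}=\frac{\mu_2}{\mu_2+\mu_3}. \label{eq:p}
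\end{equation}
Using $a=(1-R)b$ and $\eit=(1-R)(1-\Delta)$, we can rewrite (\ref{eq:beta}) as
\begin{equation}
\beta_1^3=\Omega_1^3\,(1-R)(1-\Delta)^3\,\frac{G^2}{\mu_2^2\;xK''(x)}. \label{eq:beta2}
\end{equation}
The parameter
\[
\ell=1+\ln\frac{g'(x/2)}{g'(x)}\ \ge1
\]
measures how fast $g'$ varies near $x$. Theorem~\ref{thm:lower} follows from (\ref{eq:beta2}) and the next two lemmas, because the powers of $\ell$ and $\mu_2$ cancel.

\begin{lemma}\rm [The Noise Is Not Too Small]\label{lem:noise}
$G^2\ge c\,\ell^3\mu_2$.
\end{lemma}

{\em Proof.} Let $J$ be a random variable with
\begin{equation}
\prob\{J=i-1\}=\lambda_iy^{i-1}/\lambda(y). \label{eq:J}
\end{equation}
The conditions $K(x)=K'(x)=0$ read $\eit\lambda(y)=x$ and $\eit\lambda'(y)g'(x)=1$. Hence $\E J=y\lambda'(y)/\lambda(y)=1/p$, and by Jensen's inequality
\begin{equation}
G=p^2\,\E[J(J-1)]\ge1-p. \label{eq:G}
\end{equation}

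Next we show that
\begin{equation}
\mu_2\le C\mu_3^{2/3}. \label{eq:mu}
\end{equation}
Let $\pi_k=\prob\{{\rm Bin}(k,x)=2\}\le(kx)^2/2$. For $k\ge3$,
\[
3\,\prob\{{\rm Bin}(k,x)=3\}=\pi_k\frac{(k-2)x}{\bar x}\ge\frac{\pi_k\,kx}{3}\ge\frac{\pi_k^{3/2}}{3}.
\]
H\"older's inequality then gives $\sum_{k\ge3}P_k\pi_k\le(3\mu_3)^{2/3}$. For the remaining term $P_2\pi_2\le x^2$, note that $a\ge2$, so that $b(1-\rho_2)=b-2P_2\ge2R$. Therefore
\[
\mu_3=bx\sum_k\rho_k\,\prob\{{\rm Bin}(k-1,x)\ge2\}\ge b(1-\rho_2)x^3\ge2Rx^3,
\]
and (\ref{eq:mu}) follows.

We have two bounds on $\ell$. Concavity of $g$ gives $(x/2)g'(x/2)\le g(x)$. Also $b(x/2)^2g'(x/2)\le2$, since this quantity is twice a probability. Thus
\[
g'(x/2)/g'(x)\le\min(2/p,\ 8/\mu_2).
\]
If $p\ge1/2$, then $\ell\le1+\ln4$, and (\ref{eq:p}), (\ref{eq:G}) and (\ref{eq:mu}) give $G\ge\mu_3/(2\mu_2)\ge c\mu_2^{1/2}$. If $p<1/2$, then $G\ge1/2$, while $\ell^3\mu_2\le\mu_2(1+\ln(8/\mu_2))^3\le C$. \qed

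\begin{lemma}\rm [The Curvature Is Not Too Large]\label{lem:curv}
\[
xK''(x)\le C\,\frac{\ell^3}{\mu_2}\,\Delta\ln^3(e/\Delta).
\]
\end{lemma}

{\em Proof.} We first find a complex disc on which $K$ is bounded. Since $\rho'$ has non-negative coefficients, the function
\[
\varphi(t)=\ln\rho'(\bar xe^t)-\ln\rho'(\bar x)
\]
is convex and non-decreasing, with $\varphi(0)=0$. From $\bar xe^{x/2}\le1-x/2$ we get $\varphi(x/2)\le\ell-1$. At $t=x/(2\ell)$, convexity therefore gives $\varphi(t)\le1$ and $\varphi(-t)\ge-1$.

Put $r=\bar xt/2=x\bar x/(4\ell)$. Then $\bar xe^{-t}\le\bar x-r$ and $\bar x+r\le\bar xe^t$. Because $g'(z)=\rho'(1-z)$, we obtain
\begin{align}
|g'(z)|&\le e\,g'(x)&&\mbox{for complex $z$ with }|z-x|\le r,\label{eq:up}\\
g'(z)&\ge g'(x)/e&&\mbox{for real $z$ with }|z-x|\le r.\label{eq:down}
\end{align}
If $|z-x|\le r/8$, then (\ref{eq:up}), (\ref{eq:down}) and $e^2<8$ give
\[
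|g(z)|\le g(x)+g'(x)\,r/e\le g(x+r).
\]
Now use the non-negativity of the coefficients of $\lambda$, and the inequality $K(x+r)\ge0$:
\[
|K(z)|\le|z|+\eit\lambda(g(x+r))\le2(x+r)\le3x.
\]

Set $h=r/32$ and $f(w)=K(x+hw)/x$. We have shown that $|f|\le3$ for $|w|\le4$. On $[-1,1]$ we have $f\ge0$, and (\ref{eq:area}) and (\ref{eq:down}) give
\[
\int_{-1}^1f\le\frac{e\,\Delta}{hx\,b\,g'(x)}=e\,\frac xh\,\frac{\Delta}{\mu_2}\le C\,\frac{\ell\Delta}{\mu_2}.
\]

Let $f_N$ be the Taylor polynomial of $f$ of degree $N=\lceil\ln(e^2/\Delta)\rceil$. By Cauchy's estimates, $|f-f_N|\le4^{-N}\le\Delta$ on $[-1,1]$. Hence the polynomial $q(w)=\int_0^wf_N$ is bounded in absolute value by $C\ell\Delta/\mu_2$ on $[-1,1]$.

Bernstein's inequality says that the sup norm of the derivative of a trigonometric polynomial of degree $m$ is at most $m$ times its own sup norm. Apply it to $q(\sin t)$, which has degree at most $N+1$. The first and third derivatives of this function at $0$ are $q'(0)$ and $q'''(0)-q'(0)$. We conclude that
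\[
f''(0)=q'''(0)\le C(N+1)^3\,\ell\Delta/\mu_2 .
\]
Finally, $xK''(x)=(x/h)^2f''(0)$ and $x/h\le C\ell$. \qed

\section{Construction of the ensembles}\label{sec:upper}

We show that the gap between the two density evolution curves can be given any sufficiently small polynomial shape. Let $v(y)=-\ln(1-y^2)$. For a polynomial $A$, put
\[
\|A\|=\max_{|Y|=2}|A(Y)|,\qquad \langle A\rangle=\frac{\int_0^1A(y^2)v(y)\,dy}{\int_0^1v(y)\,dy}.
\]

\begin{lemma}\rm [Prescribing the Bottleneck]\label{lem:plant}
Let $R\in(0,1)$. Let $A$ be a real polynomial with $\|A\|\le R/50$ that is positive on $[0,1]$ except for a zero of order $2j$ at $1/2$. Then there is an ensemble of design rate $R$ with $l_{\rm min}=3$, with $\Delta\le2\langle A\rangle$, and with a single critical point, of order $2j$. If $j=1$, it can be chosen so that
\[
\beta_1^3\le C(1-R)/A''(1/2),
\]
where $C$ is an absolute constant.
\end{lemma}

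{\em Proof.} The ensemble depends on an integer $k\ge2$, which will be taken large. Its critical point will be at $y^*=2^{-1/2}$.
\vspace{0.2cm}

{\bf Check nodes.} Write $1-\sqrt{1-t}=\sum_{m\ge1}d_mt^m$. The $d_m$ are positive and sum to one. Define the polynomial
\[
\rho(s)=\sum_{m\ge1}d_m\,s^{k\min(m,k)},
\]
and let $\psi$ be the inverse of $g$ on $[0,1]$. Since $g(x)\le\sqrt{1-(1-x)^k}$,
\[
\psi(y)\ge\psi_0(y):=1-(1-y^2)^{1/k}.
\]
As $k\to\infty$, dominated convergence gives $g(t/k)\to\sqrt{1-e^{-t}}$, uniformly on compact subsets of ${\rm Re}\,t>0$. The limit has a non-zero derivative at $t=\ln2$, and its inverse is $v$. Therefore $k\psi\to v$, together with all derivatives, on a fixed neighborhood of $y^*$. Also
\[
k\int_0^1\rho\ \to\ \sum_m\frac{d_m}{m}=\int_0^\infty\big(1-\sqrt{1-e^{-t}}\big)\,dt=\int_0^1v .
\]

{\bf Variable nodes.} Write $\psi_0(y)=\sum_{i\ge1}c_iy^{2i}$. We have $c_1=1/k$ and
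\[
\frac{c_{i+1}}{c_i}=\frac{i-1/k}{i+1}\ge\Big(\frac{i}{i+1}\Big)^2 .
\]
It follows that $c_{i-m}\le(m+1)^2c_i$ for $0\le m<i$. It also follows that $kc_i\le1/i$, and that $kc_i\to1/i$ as $k\to\infty$.

Let $B$ be a real polynomial with $\|B\|\le1/24$, and expand
\[
\psi_0(y)\big(1-B(y^2)\big)=\sum_{i\ge1}u_iy^{2i}.
\]
The $m$-th coefficient of $B$ is at most $2^{-m}/24$ in absolute value, and $\sum_{m\ge0}(m+1)^22^{-m}=12$. Hence
\begin{equation}
c_i/2\le u_i\le3c_i/2. \label{eq:coef}
\end{equation}
For a real parameter $I\ge k$, truncate the series as follows:
\[
U(y)=\sum_{i\le I}u_iy^{2i}+(I-\lfloor I\rfloor)\,u_{\lfloor I\rfloor+1}\,y^{2\lfloor I\rfloor+2}.
\]
The polynomial $U$ is affine in $B$, is continuous in $I$, and has non-negative coefficients. It satisfies
\begin{equation}
U(y)\le\psi(y)\big(1-B(y^2)\big)\qquad(0\le y\le1). \label{eq:U}
\end{equation}
By (\ref{eq:coef}) and dominated convergence, $kU(y)-v(y)(1-B(y^2))\to0$ as $k\to\infty$, both in $L^1[0,1]$ and uniformly on the disc $|y|\le0.9$. The convergence is uniform in $I$ and $B$.
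\vspace{0.2cm}

{\bf The critical point.} Take $B=A+q$ with $\deg q<2j$. We require that $1-U/\psi$ and its first $2j-1$ derivatives vanish at $y^*$. This is a square linear system for the coefficients of $q$, and it depends continuously on $I$. As $k\to\infty$ it converges, uniformly in $I$, to the system which says that $A(y^2)+q(y^2)$ vanishes to order $2j$ at $y^*$. The limiting system is non-singular, and its solution is $q=0$. So for large $k$ there is a unique solution $q$. It is continuous in $I$ and tends to $0$ uniformly in $I$. In particular $\|B\|\le R/24$.

With this choice, $1-U/\psi$ converges to $A(y^2)$ near $y^*$, together with its derivatives. Its derivative of order $2j$ is therefore positive on a fixed neighborhood of $y^*$. By Taylor's formula, $U<\psi$ on that neighborhood except at $y^*$, where the contact has order exactly $2j$. On the rest of $(0,1]$ we have $B(y^2)>0$ for large $k$, and so $U<\psi$ by (\ref{eq:U}).

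Set $\lambda=U/U(1)$. The resulting ensemble has $l_{\rm min}=3$, threshold $\eit=U(1)$, and $K=(\psi-U)\circ g$. It has a single critical point, of order $2j$.
\vspace{0.2cm}

{\bf Rate and gap.} One minus the design rate equals $U(1)\int_0^1\rho\big/\!\int_0^1U$, which is continuous in $I$. Uniformly in $I$,
\begin{equation}
\int_0^1U\Big/\int_0^1\rho\ \to\ 1-\langle A\rangle\qquad(k\to\infty). \label{eq:ratio}
\end{equation}
At $I=k$ we have $U(1)=O(k^{-1}\ln k)$, so the rate exceeds $R$ when $k$ is large. On the other hand, $\int_0^1U\le\int_0^1\psi=\int_0^1\rho$ and
\[
U(1)\ge1-B(1)-\tfrac32\sum_{i>I}c_i .
\]
The right side exceeds $1-R$ when $I$ is large, and the rate is then below $R$. Choose $I$ so that the rate is exactly $R$. Then $\Delta=1-\int_0^1U/\int_0^1\rho$, which tends to $\langle A\rangle>0$ by (\ref{eq:ratio}).
\vspace{0.2cm}

{\bf The shift.} Let $j=1$. At the critical point we have $x=U$, $g'=1/U'$, $G=UU''/U'^2$ and $K''=(\psi-U)''/U'^2$. Moreover $1/a=\int_0^1U/\eit$. Substituting in (\ref{eq:beta}) gives
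\[
\beta_1^3=\Omega_1^3\,\eit\,\frac{U''(y^*)^2\,\big(\int_0^1U\big)^2}{U(y^*)^3\,(\psi-U)''(y^*)}.
\]
The fraction does not change if $U$ and $\psi$ are both multiplied by $k$. By (\ref{eq:coef}), $kU''(y^*)$ and $k\int_0^1U$ are bounded by absolute constants. Furthermore
\[
kU(y^*)\to\ln2,\qquad k(\psi-U)''(y^*)\to2\ln2\cdot A''(1/2).
\]
Since $\eit\le1-R$, every sufficiently large $k$ gives the required ensemble. \qed
\vspace{0.2cm}

{\em Proof of Theorem~\ref{thm:upper}.} Let $N$ be odd, let $T_N$ be the Chebyshev polynomial of degree $N$, and put $s=2Y-1$. For $\eta>0$ define the polynomial
\[
A(Y)=\eta\Big(s^2+\frac{T_N(s)^4}{Ns^2}\Big).
\]
It is positive on $[0,1]$ except at $1/2$. Since $|T_N'(0)|=N$, we have $A''(1/2)=8\eta(1+N^3)$.

For $s\in[-1,1]$ we have $|T_N(s)|\le\min(1,N|s|)$, and so
\[
A/\eta\le1+\min\big(N^3s^2,\ 1/(Ns^2)\big).
\]
The right side has integral at most $5$ over $[-1,1]$, and it is at most $5$ for $|s|\ge1/2$. For $|s|\le1/2$, both $v$ and $dy/ds$ are bounded. Hence $\langle A\rangle\le C_1\eta$ for an absolute constant $C_1$.

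On the circle $|Y|=2$ we have $3\le|s|\le5$. The recursion $T_{N+1}=2sT_N-T_{N-1}$ gives $|T_N(s)|\le11^N$ there, so $\|A\|\le2\eta\,11^{4N}$.

Take $\eta=\delta/(2C_1)$, and let $N$ be the largest odd integer with $11^{4N}\le\eta^{-1/2}$. For small $\delta$ we have $\|A\|\le2\sqrt\eta\le R/50$, and $N$ is at least an absolute constant times $\ln(1/\delta)$. Lemma~\ref{lem:plant} gives an ensemble with $\Delta\le\delta$ and $\beta_1^3\le C(1-R)/(\eta N^3)$. Lemma~\ref{lem:shift} completes the proof. \qed
\vspace{0.2cm}

{\em Proof of Theorem~\ref{thm:exp}.} Apply Lemma~\ref{lem:plant} to $A(Y)=\frac{R}{50}\,5^{-2j}(2Y-1)^{2j}$. Lemma~\ref{lem:shift} gives the first claim. For the second, monotonicity in $\epsilon$ lets us assume $\beta\ge0$. The claim is then inequality (\ref{eq:final}) below, with $\zeta=\beta n^{\theta_j-2/3}\to0$. \qed

\section{Proof of the shift formula}\label{sec:shift}

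We prove Lemma~\ref{lem:shift}. Write $\theta=\theta_j$ and $\kappa=1/(4j)$, and let $\eta>0$ be small in terms of $j$. Fix a small $y_0\in(0,y^*)$, and let
\[
\epsilon=\eit-\zeta n^{-\theta},
\]
where $\zeta$ ranges over a bounded subset of $[0,\infty)$. All estimates are uniform in $\zeta$, and constants may now depend on the ensemble. An event is {\em overwhelming} if its complement has probability $O(n^{-t})$ for every $t$.
\vspace{0.2cm}

{\bf The Markov chain.} We reveal the graph and the erasures in two phases. In steps $0,\dots,n-1$ we visit the variable nodes in order of degree. If the current node is received, we reveal the partners of its sockets and delete it with its edges. Each later step is a peeling step: we take a check with one remaining socket, reveal the variable node attached to it, reveal the partners of that node's other sockets, and delete the node with its edges. At all times the remaining sockets are uniformly matched.

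Let $X_m$ list the numbers of remaining variable nodes of each degree, and the numbers of checks with $k=1,2,\dots$ remaining sockets, after $m$ steps. Let $S_m$ be the coordinate that counts checks with one socket. The decoder halts at the first $m\ge n$ with $S_m=0$. Call this time $\sigma$.

Write $X_m/n=((l_i),(r_k))$ and $\cE=\sum_iil_i$. The increments of $X$ are bounded. As long as $\cE$ is bounded below, their law is as follows, up to $O(1/n)$. In a peeling step, the variable node has degree $i$ with probability $il_i/\cE$. In both phases, the newly matched variable sockets hit distinct checks, each of which independently has $k$ remaining sockets with probability $kr_k/\cE$.

The conditional mean and covariance of the increment are thus $f_m(X_m/n)+O(1/n)$ and $\Sigma_m(X_m/n)+O(1/n)$. Here $f_m$ and $\Sigma_m$ come from a finite list of rational functions whose denominators are powers of $\cE$. If $\mu$ is the mean number of sockets hit, the drift of $r_k$ is $\mu\,((k+1)r_{k+1}-kr_k)/\cE$. In a peeling step $r_1$ has an additional drift $-1$, and $\mu=\sum_ii(i-1)l_i/\cE$.
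\vspace{0.2cm}

{\bf The mean path.} The corresponding differential equations were solved in \cite{LMSS}. Put
\[
r_k(x)=(1-R)\sum_{k'}P_{k'}\binom{k'}{k}x^k(1-x)^{k'-k}.
\]
In the first phase the $l_i$ decrease linearly, one after another, from $\Lambda_i$ to $\epsilon\Lambda_i$, and $r_k=r_k(\cE/a)$. In the second phase, at time $m/n=1+\epsilon(1-\Lambda(y))$ and with $x=\epsilon\lambda(y)$,
\begin{equation}
l_i=\epsilon\Lambda_iy^i,\qquad r_k=r_k(x)\ \ (k\ge2),\qquad r_1=ax\,(y-g(x)). \label{eq:path}
\end{equation}
To check this, use $xr_k'(x)=kr_k(x)-(k+1)r_{k+1}(x)$ and $\sum_kkr_k=\cE$. Since $\epsilon\le\eit$, all coordinates are non-negative.

Let $\bar X_m$ be $n$ times this solution, and let $\bar S_m$ be its $S$-coordinate. Let $m_*$ and $m_0$ be the steps, rounded down, at which $y=y^*$ and $y=y_0$. Up to step $m_0$ the value of $\cE$ on the mean path is bounded below. We have $X_0-\bar X_0=O(1)$, and $\bar X_{m+1}-\bar X_m=f_m(\bar X_m/n)+O(1/n)$ for all but $O(1)$ steps.

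Put $w=\lceil n^{1-\kappa+\eta}\rceil$. We expand $r_1$ in (\ref{eq:path}) around $(y^*,\eit)$. There the time derivative of $y$ is $-1/(ax^*)$, and $\partial r_1/\partial\epsilon=-\chi$. Moreover, if $y=g(x')$, then $y-g(\eit\lambda(y))=g(x')-g(x'-K(x'))$. For $|u|\le w$ this gives
\begin{equation}
\bar S_{m_*+u}=\chi\zeta n^{1-\theta}+\frac{Fu^{2j}}{2n^{2j-1}}+O\big(n^{1/2-\kappa+(2j+1)\eta}\big). \label{eq:mean}
\end{equation}
The error term collects $n(w/n)^{2j+1}$, $w|\epsilon-\eit|$ and $O(1)$.
\vspace{0.2cm}

{\bf Linearization.} Let $Y_m=X_m-\bar X_m$. Let $\sigma'$ be the minimum of $\sigma$, $m_0$ and the first time at which $|Y_m|>n^{3/4}$. Let $\xi_m$ be the centered increment of $X$ at step $m$ if $m<\sigma'$, and zero otherwise. By the inequalities of Azuma and Gronwall, the event
\begin{equation}
\max_{m\le\sigma'}|Y_m|\le n^{1/2+\eta} \label{eq:conc}
\end{equation}
is overwhelming. On this event $\sigma'=\min(\sigma,m_0)$.

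Let $H_m$ be the Jacobian of $f_m$ at $\bar X_m/n$, and let
\[
\Pi_m=({\rm Id}+H_{m-1}/n)\cdots({\rm Id}+H_0/n).
\]
The matrices $\Pi_m$ and $\Pi_m^{-1}$ are bounded, and $\Pi_m-\Pi_{m'}=O(|m-m'|/n)$. On the event (\ref{eq:conc}), for $m<\sigma'$, the differences $Y_{m+1}-({\rm Id}+H_m/n)Y_m-\xi_m$ have total size $O(n^{2\eta})$. Therefore
\[
Y_m=\Pi_mN_m+O(n^{2\eta})\quad(m\le\sigma'),\qquad N_m=\sum_{h<m}\Pi_{h+1}^{-1}\xi_h .
\]
The martingale $N_m$ has bounded increments, so the event $\max_m|N_m|\le n^{1/2+\eta}$ is overwhelming. Let $M_m$ be the $S$-coordinate of $\Pi_{m_*}N_m$. This is a real martingale with bounded increments. With overwhelming probability,
\begin{equation}
S_m=\bar S_m+M_m+O\big(n^{1/2-\kappa+2\eta}\big)\qquad(|m-m_*|\le w,\ m\le\sigma). \label{eq:lin}
\end{equation}

{\bf Brownian approximation.} For $h<\sigma'$, on the event (\ref{eq:conc}), the conditional variance of $M_{h+1}-M_h$ is $v_h+O(n^{-1/2+\eta})$. Here $v_h\ge0$ is the deterministic number obtained by evaluating $\Sigma_h$ at $\bar X_h/n$.

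At the critical state we have $r_1=0$ and $2r_2/\cE=p$, with $p$ as in (\ref{eq:p}). The increment of $S$ there is $-1+{\rm Bin}(J,p)$, with $J$ as in (\ref{eq:J}). Since $p\,\E J=1$, its variance is $p^2\,\E[J(J-1)]=G$. Hence
\[
v_h=G+O\big(|h-m_*|/n+n^{-1/2}\big)
\]
for $h/n$ near $m_*/n$. In particular $V=\sum_{h<m_*}v_h$ is of exact order $n$.

We use the Skorokhod embedding \cite[Theorem A.1]{HH}. It represents a square-integrable martingale as $M_m=W({\cal T}_m)$, where $W$ is a standard Brownian motion and ${\cal T}_m$ is non-decreasing. The conditional mean of ${\cal T}_{h+1}-{\cal T}_h$ is the conditional variance of $M_{h+1}-M_h$. Its conditional moment of order $t$ is at most a constant $C_t$ times the conditional moment of order $2t$ of $|M_{h+1}-M_h|$. To realize the whole chain on the same space, embed the conditional law of $M_{h+1}-M_h$ at each step, and then sample $X_{h+1}$ given this increment with independent randomness.

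By Burkholder's inequality for high moments, ${\cal T}_m=\sum_{h<m}v_h+O(n^{1/2+\eta})$ for all $m\le\sigma'$, with overwhelming probability. In the window $|u|\le w$ this reads
\[
{\cal T}_{m_*+u}=V+Gu+O\big(n^{1-2\kappa+2\eta}\big).
\]
It is also overwhelming that $|W(t)-W(t')|\le n^\eta\sqrt{1+|t-t'|}$ for all $t,t'\le2V$. Define, for real $|u|\le w$,
\[
Z(u)=W(V+Gu)+\chi\zeta n^{1-\theta}+\frac{Fu^{2j}}{2n^{2j-1}},\qquad d=n^{1/2-\kappa+(2j+2)\eta}.
\]
Combining these estimates with (\ref{eq:mean}) and (\ref{eq:lin}), we obtain an overwhelming event on which (\ref{eq:conc}) holds, $Z$ varies by at most $d$ on unit intervals, and
\begin{equation}
|S_{m_*+u}-Z(u)|\le d\qquad(u\in\mathbb Z,\ |u|\le w,\ m_*+u\le\sigma). \label{eq:couple}
\end{equation}

{\bf The failure event.} We work on this event. If $\min Z<-2d$, then $\sigma\le m_*+w$, since otherwise (\ref{eq:couple}) would make $S$ negative. At least $(\nu^*-o(1))n$ bits then remain erased, by (\ref{eq:conc}). Hence
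\begin{equation}
\prob_{{\rm B},\gamma}(n,\epsilon)\ge\prob\{\min Z<-2d\}-O(n^{-1/2}). \label{eq:low}
\end{equation}

Now suppose that the critical point is unique. For $y\in[y_0,1]$,
\[
y-g(\epsilon\lambda(y))\ge y-g(\eit\lambda(y))\ge c\,|y-y^*|^{2j}.
\]
So $\bar S_m\ge cn^{1/2+2j\eta}$ whenever $n\le m\le m_0$ and $|m-m_*|>w$. By (\ref{eq:conc}), the decoder does not halt at such a step. If it halts inside the window, then $\min Z\le d$ by (\ref{eq:couple}). If it passes step $m_0$, then at most $(\eit\Lambda(y_0)+o(1))n$ bits remain erased. For $\gamma>0$ and small $y_0$, this does not count as a failure.

For $l_{\rm min}\ge3$ we use the usual bound on small stopping sets (cf.\ \cite{OVZ}). A stopping set with $t$ variable nodes has $s$ sockets, where $3t\le s\le Ct$. When these are matched one at a time, at least $s/2$ of them must land on a check that has already been hit. If $t/n$ is small, this has probability at most $2^s(Ct/n)^{s/2}\le(4Ct/n)^{3t/2}$. There are at most $(en/t)^t$ sets of size $t$. So, for a small constant $c_0$, a non-empty stopping set of size at most $c_0n$ exists with probability at most
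\[
\sum_{1\le t\le c_0n}(C't/n)^{t/2}=O(n^{-1/2}).
\]
Choose $y_0$ with $\Lambda(y_0)<c_0$. Under the hypotheses of the second part of the lemma, we have thus shown that
\begin{equation}
\prob_{{\rm B},\gamma}(n,\epsilon)\le\prob\{\min Z\le d\}+O(n^{-1/2}). \label{eq:high}
\end{equation}

{\bf The Gaussian computation.} Put $V_0=V-Gw$, which is of exact order $n$. Let $\widetilde W(u)=W(V+Gu)-W(V)$ and
\[
\Gamma=\max_{|u|\le w}\Big[-\widetilde W(u)-\frac{Fu^{2j}}{2n^{2j-1}}\Big].
\]
Then
\[
\min Z=W(V_0)-\widetilde W(-w)-\Gamma+\chi\zeta n^{1-\theta},
\]
and $W(V_0)$ is independent of $\Gamma$ and $\widetilde W(-w)$.

Let $\Phi$ be the standard normal distribution function, so that $|\Phi(t)-\frac12-t/\sqrt{2\pi}|\le|t|^3$. The third absolute moments of $\Gamma$ and $\widetilde W(-w)$ are $O(w^{3/2})$. Both $d$ and $n^{1-\theta}$ are $O(\sqrt w)$. For $|d'|\le2d$ we therefore get
\begin{align}
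\prob\{\min Z\le d'\}&=\E\,\Phi\Big(\frac{\Gamma+\widetilde W(-w)-\chi\zeta n^{1-\theta}+d'}{\sqrt{V_0}}\Big)\nonumber\\
&=\frac12+\frac{\E\Gamma-\chi\zeta n^{1-\theta}}{\sqrt{2\pi V_0}}+O\Big(\frac d{\sqrt n}+\Big(\frac wn\Big)^{3/2}\Big). \label{eq:gauss}
\end{align}

To evaluate $\E\Gamma$, rescale $u$ by
\[
u_0=(G/F^2)^{1/(4j-1)}\,n^{1-1/(4j-1)},
\]
which satisfies $\sqrt{Gu_0}=Fu_0^{2j}/n^{2j-1}$. Since $w/u_0\to\infty$, Brownian scaling and monotone convergence give
\[
\E\Gamma=(1+o(1))\,\Omega_j\sqrt{Gu_0}=(1+o(1))\,\chi\beta_j\,n^{1-\theta}.
\]

The second term in (\ref{eq:gauss}) thus lives on the scale $n^{1/2-\theta}=n^{-1/(8j-2)}$. Both $1/(4j)$ and $3/(8j)$ exceed $1/(8j-2)$. So for small $\eta$ the error terms in (\ref{eq:low}), (\ref{eq:high}) and (\ref{eq:gauss}) are of smaller order. We conclude that
\begin{equation}
\prob_{{\rm B},\gamma}(n,\eit-\zeta n^{-\theta})\ \ge\ \frac12+\frac{\chi\,n^{1-\theta}}{\sqrt{2\pi V_0}}\,\big(\beta_j-\zeta+o(1)\big), \label{eq:final}
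\end{equation}
with equality under the hypotheses of the second part of the lemma. Taking $\zeta$ on either side of $\beta_j$ and using monotonicity in $\epsilon$ proves Lemma~\ref{lem:shift}. \qed

\begin{thebibliography}{99}

\bibitem{AMRU} A.~Amraoui, A.~Montanari, T.~Richardson and R.~Urbanke, ``Finite-length scaling and finite-length shift for low-density parity-check codes,'' arXiv:cs/0410019, 2004.

\bibitem{AMRU09} A.~Amraoui, A.~Montanari, T.~Richardson and R.~Urbanke, ``Finite-length scaling for iteratively decoded LDPC ensembles,'' {\em IEEE Trans. Inform. Theory} 55 (2009), 473--498; arXiv:cs/0406050.

\bibitem{AMU} A.~Amraoui, A.~Montanari and R.~Urbanke, ``How to find good finite-length codes: from art towards science,'' arXiv:cs/0607064, 2006.

\bibitem{AKB} A.~Ashikhmin, G.~Kramer and S.~ten Brink, ``Extrinsic information transfer functions: model and erasure channel properties,'' {\em IEEE Trans. Inform. Theory} 50 (2004), 2657--2673.

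\bibitem{DS} H.~E.~Daniels and T.~H.~R.~Skyrme, ``The maximum of a random walk whose mean path has a maximum,'' {\em Adv. Appl. Probab.} 17 (1985), 85--99.

\bibitem{DM} A.~Dembo and A.~Montanari, ``Finite size scaling for the core of large random hypergraphs,'' {\em Ann. Appl. Probab.} 18 (2008), 1993--2040.

\bibitem{Gro} P.~Groeneboom, ``Brownian motion with a parabolic drift and Airy functions,'' {\em Probab. Theory Related Fields} 81 (1989), 79--109.

\bibitem{HH} P.~Hall and C.~C.~Heyde, {\em Martingale Limit Theory and Its Application}, Academic Press, 1980.

\bibitem{KU} S.~Kudekar and R.~Urbanke, ``Degree scaling near capacity for uncoupled LDPC ensembles under belief propagation,'' arXiv:2612.39978, 2026.

\bibitem{LMSS} M.~Luby, M.~Mitzenmacher, A.~Shokrollahi and D.~Spielman, ``Efficient erasure correcting codes,'' {\em IEEE Trans. Inform. Theory} 47 (2001), 569--584.

\bibitem{OVZ} A.~Orlitsky, K.~Viswanathan and J.~Zhang, ``Stopping set distribution of LDPC code ensembles,'' {\em IEEE Trans. Inform. Theory} 51 (2005), 929--953.

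\bibitem{SW} I.~Sason and G.~Wiechman, ``Bounds on the number of iterations for turbo-like ensembles over the binary erasure channel,'' arXiv:0711.1056, 2007.

\bibitem{Sho} A.~Shokrollahi, ``New sequences of linear time erasure codes approaching the channel capacity,'' in {\em Proc. AAECC-13}, Lecture Notes in Computer Science 1719, Springer, 1999, 65--76.

\end{thebibliography}

\end{document}
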